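# A short proof that the Gauss-Newton policy Hessian is exact at the optimal policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) can tune a model predictive control (MPC) policy in few iterations if curvature information is available. Brandner, Gros and Lucia showed that a Gauss-Newton matrix, built from first-order policy derivatives, converges to the true policy Hessian at the optimum. However, their proof rests on a formula for the exact Hessian, which is obtained by differentiating the Bellman equation twice through the transition density.

This work proves the theorem without that formula and without the policy gradient theorem. A telescoping sum writes the performance loss as an expected one-step loss, and Taylor's theorem in one variable then gives the Hessian. We make the tacit regularity conditions of the theorem explicit, verify them in the standard setting of deterministic policy gradients, and show by example that the statement fails without them.

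## 1. Introduction

Model predictive control (MPC) computes each action by solving an optimal control problem. When the parameters of that problem are tuned by reinforcement learning (RL), as proposed by Gros and Zanon (2020), every sample is expensive. Newton-type updates are therefore attractive. The Hessian of the expected cumulative reward $J$ is hard to evaluate, though, because it involves second-order derivatives of the policy and derivatives of the unknown dynamics.

Several works address this by discarding Hessian terms that are negligible near an optimum. Furmston et al. (2016) do so for stochastic policies. For deterministic policies, Kordabad et al. (2022) retain two terms $M_1+M_2$. Brandner et al. (2025, Theorem 1) show that the Gauss-Newton term $M_2$ alone is exact at the optimal parameter $\theta^\star$, and they deduce superlinear convergence. The complete proof of this theorem has three stages:

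1. The Bellman equation is differentiated twice in the parameter $\theta$, and the resulting recursion is unrolled. This gives $\nabla_\theta^2J=M_1+M_2+\gamma\Lambda$, where $\Lambda$ couples the parameter gradients of the transition density and of the value function (Kordabad et al., 2022, Theorem 2 and Appendix).
2. The initial distribution is varied to show that the parameter gradient of the value function vanishes at $\theta^\star$, which removes $\Lambda$ (Kordabad et al., 2022, Lemma 1 and Theorem 3).
3. First-order optimality in the action and dominated convergence remove $M_1$ (Brandner et al., 2025).

Most of the work lies in the first stage. The later treatments by Kordabad et al. (2025) and Valaei et al. (2025) rely on the same results.

A different tool is the performance difference identity of Kakade and Langford (2002). Tomczak et al. (2019) derive the deterministic policy gradient from such an identity, and Blanchet et al. (2026) use it with the optimal policy as reference to bound the policy loss. Closest to our argument, Fazel et al. (2018, "almost smoothness" lemma) give an exact cost difference formula for the linear quadratic regulator, from which the Hessian at the optimal gain can be read off. We carry this idea over to nonlinear systems and policies. The tools are classical, but to our knowledge the general theorem has not been proved in this way. This work makes two contributions:

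1) We replace the first two stages by one telescoping sum and one scalar Taylor expansion. The only derivatives with respect to $\theta$ that enter the expansion are those of the policy, and $\Lambda$ never appears. The third stage is in substance that of Brandner et al. (2025).

2) We state the regularity conditions that the theorem leaves implicit. Some such conditions are unavoidable, since the printed hypotheses alone admit counterexamples. Ours allow unbounded states, rewards and policy derivatives.

Section 2 fixes the notation. Section 3 contains the proof and discusses its hypotheses. Section 4 gives an example and two counterexamples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Markov decision processes

We consider states $s\in\mathcal S\subseteq\mathbb R^{n_s}$, actions $a\in\mathcal A\subseteq\mathbb R^{n_a}$, an initial density $\rho_0$, a transition density $\rho(s^+|s,a)$, a reward $R(s,a)$ and a discount factor $0<\gamma\le1$. All functions are measurable.

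A deterministic policy $\pi_\theta$ with $\theta\in\mathbb R^{n_\theta}$ generates the closed loop $s_0\sim\rho_0$, $a_i=\pi_\theta(s_i)$, $s_{i+1}\sim\rho(\cdot|s_i,a_i)$. Its value functions and expected cumulative reward are

$$
\begin{aligned}
V_\theta(s)&=\sum_{i\ge0}\gamma^i\,\mathbb E[R(s_i,a_i)\mid s_0=s],\\
Q_\theta(s,a)&=R(s,a)+\gamma\int_{\mathcal S}\rho(s^+|s,a)V_\theta(s^+)\,\mathrm ds^+,\\
J(\theta)&=\mathbb E[V_\theta(s_0)]=\sum_{i\ge0}\gamma^i\,\mathbb E[R(s_i,a_i)].
\end{aligned}\tag{1}
$$

These sums and integrals are understood to converge absolutely for the parameters considered. Let $d_{\theta,i}$ be the density of $s_i$, and let $d_\theta=\sum_i\gamma^id_{\theta,i}$ be the unnormalized discounted state density. For $f$ integrable or of one sign, we write

$$
\mathbb E_\theta[f]=\int_{\mathcal S}f(s)\,d_\theta(s)\,\mathrm ds=\sum_{i\ge0}\gamma^i\,\mathbb E[f(s_i)].
$$

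As in Brandner et al. (2025), an optimal policy $\pi^\star$ is optimal in every state. Its value functions satisfy $V_\theta\le V^\star$ and

$$
Q^\star(s,a)\le Q^\star(s,\pi^\star(s))=V^\star(s)\qquad\text{for all }(s,a)\in\mathcal S\times\mathcal A.\tag{2}
$$

### 2.2. Second-order policy optimization

For a policy parameter $\theta$ and a value function parameter $\vartheta$, define

$$
\begin{aligned}
G_1(s;\theta,\vartheta)&=\sum_{l=1}^{n_a}\nabla_\theta^2\pi_{\theta,l}(s)\;\partial_{a_l}Q_\vartheta(s,a)\big|_{a=\pi_\theta(s)},\\
G_2(s;\theta,\vartheta)&=\nabla_\theta\pi_\theta(s)^\top\,\nabla_a^2Q_\vartheta(s,a)\big|_{a=\pi_\theta(s)}\,\nabla_\theta\pi_\theta(s),
\end{aligned}
$$

where $\pi_{\theta,l}$ is the $l$-th component of the policy and $\nabla_\theta\pi_\theta(s)\in\mathbb R^{n_a\times n_\theta}$. The two parts of the approximate Hessian are

$$
M_j(\theta)=\mathbb E_\theta[G_j(\cdot\,;\theta,\theta)],\qquad j=1,2,
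$$

and the Gauss-Newton iteration is

$$
\theta_{k+1}=\theta_k-M_2(\theta_k)^{-1}\nabla_\theta J(\theta_k).\tag{3}
$$

We use the Euclidean norm for vectors and the spectral norm for matrices.

## 3. Exactness of the Gauss-Newton approximation

The loss caused by one near-optimal action is of second order in $\theta-\theta^\star$, and the total loss is the expectation of these one-step losses. The change of the state distribution therefore multiplies a quantity that is already of second order. This is why its continuity suffices and its derivatives are not needed.

### 3.1. Assumptions

The first assumption is the richness condition of Brandner et al. (2025).

**Assumption 1.** Some parameter $\theta^\star$ satisfies $\pi_{\theta^\star}=\pi^\star$.

The second permits differentiation and passage to the limit. Section 3.3 relates it to the hypotheses of the earlier proof.

**Assumption 2.** There is a ball $\Theta$ centered at $\theta^\star$ such that the following hold for all $s\in\mathcal S$, $\theta\in\Theta$ and $\vartheta\in\{\theta,\theta^\star\}$.

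- **(a)** The action $\pi^\star(s)$ is interior to $\mathcal A$, the policy is twice differentiable in $\theta$, and $Q_\vartheta(s,\cdot)$ is twice differentiable at $\pi_\theta(s)$.
- **(b)** As $\theta\to\theta^\star$, we have $d_\theta(s)\to d_{\theta^\star}(s)<\infty$ and $G_j(s;\theta,\vartheta)\to G_j(s;\theta^\star,\theta^\star)$ for $j=1,2$.
- **(c)** We have $\|G_1(s;\theta,\vartheta)\|+\|G_2(s;\theta,\vartheta)\|\le w(s)$ for a function $w$ such that $\theta\mapsto\mathbb E_\theta[w]$ is finite and continuous at $\theta^\star$.
- **(d)** In closed loop with $\pi_\theta$, each $V^\star(s_N)$ is integrable and $\gamma^N\mathbb E[V^\star(s_N)]\to0$.

All limits under the integral are handled by one form of dominated convergence (Pratt, 1960).

**Lemma 1.** *Let Assumption 2 hold, let $\theta_n\to\theta^\star$, and let $f_n\to f$ pointwise with $|f_n|\le w$. Then $\mathbb E_{\theta_n}[f_n]\to\mathbb E_{\theta^\star}[f]$.*

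**Proof.** Apply Fatou's lemma to $(w\pm f_n)d_{\theta_n}\ge0$ and subtract $\lim_n\mathbb E_{\theta_n}[w]=\mathbb E_{\theta^\star}[w]$. This gives $\liminf_n\mathbb E_{\theta_n}[\pm f_n]\ge\mathbb E_{\theta^\star}[\pm f]$ for both signs. ∎

### 3.2. The deterministic policy Hessian at the optimum

The following is the theorem of Brandner et al. (2025). As there, the Hessian named in the statement is presupposed to exist, meaning that $J$ is twice differentiable at $\theta^\star$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $H=\nabla_\theta^2J(\theta^\star)$. Then*

$$
\lim_{\theta\to\theta^\star}M_2(\theta)=M_2(\theta^\star)=H
\qquad\text{and}\qquad
\lim_{\theta\to\theta^\star}M_1(\theta)=0.
$$

**Proof.** By (2), $Q^\star(s,\cdot)$ has an interior maximum at $\pi^\star(s)$, so its gradient vanishes there. Hence $G_1(s;\theta^\star,\theta^\star)=0$. Lemma 1, applied entrywise, gives $M_1(\theta)\to0$ and $M_2(\theta)\to M_2(\theta^\star)$. It remains to show that $M_2(\theta^\star)=H$.

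Let $\psi(s;\theta)=Q^\star(s,\pi_\theta(s))-V^\star(s)\le0$. In closed loop with $\pi_\theta$, the definition of $Q^\star$ gives

$$
\mathbb E_\theta[\psi(\cdot\,;\theta)]
=\sum_{i\ge0}\gamma^i\,\mathbb E\big[R(s_i,a_i)+\gamma V^\star(s_{i+1})-V^\star(s_i)\big]
=J(\theta)-J(\theta^\star),\tag{4}
$$

because the terms in $V^\star$ telescope, by (d), to $-\mathbb E[V^\star(s_0)]$. This is the performance difference identity.

By the chain rule, $\nabla_\theta^2\psi(s;\theta)=(G_1+G_2)(s;\theta,\theta^\star)$, and both $\psi$ and $\nabla_\theta\psi=\nabla_\theta\pi_\theta^\top\nabla_aQ^\star$ vanish at $\theta^\star$. Fix a unit vector $v$. For each $s$ and small $t>0$, Taylor's theorem provides $\tau\in(0,t)$ with

$$
f_t(s):=\frac{2\,\psi(s;\theta^\star+tv)}{t^2}=v^\top(G_1+G_2)(s;\theta^\star+\tau v,\theta^\star)\,v.
$$

Thus $|f_t|\le w$ by (c), and $f_t(s)\to v^\top G_2(s;\theta^\star,\theta^\star)v$ as $t\to0$ by (b). Since $\theta^\star$ maximizes $J$, we have $\nabla_\theta J(\theta^\star)=0$. Identity (4) and Lemma 1 now give

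$$
v^\top Hv=\lim_{t\to0}\frac{2\,\big(J(\theta^\star+tv)-J(\theta^\star)\big)}{t^2}
=\lim_{t\to0}\mathbb E_{\theta^\star+tv}[f_t]
=v^\top M_2(\theta^\star)\,v.\tag{5}
$$

Both matrices are symmetric and $v$ is arbitrary, so they are equal. ∎

Superlinear convergence follows from the usual estimate for Newton-type methods (see Nocedal and Wright, 2006), which we include for completeness.

**Corollary 1.** *In the setting of Theorem 1, let $H$ be nonsingular. Then iteration (3) is well defined and converges to $\theta^\star$ from every sufficiently close starting point. Every sequence of iterates that converges to $\theta^\star$ does so superlinearly.*

**Proof.** Put $e=\theta-\theta^\star$. We have $\nabla_\theta J(\theta)=He+o(\|e\|)$ and $M_2(\theta)=H+o(1)$. Hence $M_2(\theta)^{-1}$ exists and is bounded near $\theta^\star$, and the error after one step is

$$
M_2(\theta)^{-1}\big(M_2(\theta)e-\nabla_\theta J(\theta)\big)=o(\|e\|).
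$$

In particular, each step at least halves the error on a small ball around $\theta^\star$. ∎

### 3.3. Scope of the regularity conditions

Besides Assumption 1, Brandner et al. (2025) list only the boundedness of $\nabla_\theta^2\pi_\theta$ and $\nabla_aQ_\theta|_{a=\pi_\theta}$, which serves to dominate the integrand of $M_1$. Their proof also uses interior optimal actions and pointwise limits as in (b). It further inherits the hypotheses of Kordabad et al. (2022), namely twice continuously differentiable data with certain uniform bounds and a Lipschitz continuous, invertible Hessian of $J$ near $\theta^\star$.

Condition (c) relaxes boundedness to domination. For $\gamma<1$ every constant $w$ is admissible, since $\mathbb E_\theta[1]=1/(1-\gamma)$. Unlike the printed hypothesis, (c) also covers $G_2$ and the choice $\vartheta=\theta^\star$. Section 4.2 shows that the printed hypothesis is insufficient on unbounded state spaces.

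Condition (d) is immediate for bounded rewards and $\gamma<1$. It also holds for every $\gamma\le1$ if $R\le0$, as in tracking problems. Indeed, then $V_\theta\le V^\star\le0$, and $\gamma^N\mathbb E[V_\theta(s_N)]$ is a tail of the convergent series for $J(\theta)$.

The smoothness hypotheses of Kordabad et al. (2022) extend those of Silver et al. (2014), who justify the exchange of derivatives and integrals by compactness of $\mathcal S$. In that setting, Assumption 2 requires nothing new.

**Lemma 2.** *Let Assumption 1 hold, let $\gamma<1$, let $\mathcal S$ be compact, and let every $\pi^\star(s)$ be interior to $\mathcal A$. Suppose that $\rho_0$, $\rho$, $R$ and $\pi_\theta$ are jointly continuous in their arguments, together with the first two derivatives of $\rho$ and $R$ in $a$ and of $\pi_\theta$ in $\theta$. Then Assumption 2 holds.*

**Proof.** By compactness, there is a closed ball $\Theta$ for which the actions $\pi_\theta(s)$ form a compact subset of the interior of $\mathcal A$.

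The functions $d_{\theta,i}(s)$ and $\mathbb E[R(s_i,a_i)\mid s_0=s]$ arise from $\rho_0(s)$ and $R(s,\pi_\theta(s))$ by $i$ integrations against the continuous kernel $\rho(s^+|s,\pi_\theta(s))$. They are therefore continuous on $\Theta\times\mathcal S$. The first is bounded by the larger of the maxima of $\rho_0$ and the kernel, and the second by the maximum of $|R(s,\pi_\theta(s))|$. Their discounted sums $d_\theta(s)$ and $V_\theta(s)$ thus converge uniformly, and are continuous and bounded. This gives (d).

Differentiating (1) in $a$ under the integral over the compact set $\mathcal S$ shows that $\nabla_aQ_\vartheta$ and $\nabla_a^2Q_\vartheta$ exist and are jointly continuous. Hence $G_1$ and $G_2$ are continuous on the compact set $\mathcal S\times\Theta^2$. This gives (a), (b) and (c) with a constant $w$. ∎

**Remark 1.** The exchange of limit and integral in (5) is valid whenever the identity $M_2(\theta^\star)=H$ is true. To see this, drop (c) and keep the other hypotheses. The functions $-f_t\,d_{\theta^\star+tv}\ge0$ still converge pointwise, and by (4) their integrals still converge to $-v^\top Hv$. Fatou's lemma yields

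$$
H\preceq M_2(\theta^\star)\preceq0,
$$

and $H=M_2(\theta^\star)$ holds exactly when limit and integral commute for every $v$. Any other condition that ensures the identity can therefore take the place of (c) in this step.

## 4. Analytical case studies

### 4.1. Linear system with quadratic reward

We revisit the scalar example of Brandner et al. (2025),

$$
s^+=s+a+\xi,\qquad R(s,a)=-\tfrac12(s^2+a^2),\qquad\pi_\theta(s)=-\theta^2s,
$$

with $\gamma<1$, independent noise $\xi\sim\mathcal N(0,\sigma^2)$, $s_0\sim\mathcal N(0,\sigma_0^2)$ and $\sigma,\sigma_0>0$. The optimal policy is linear with gain $(\theta^\star)^2\in(0,1)$. Near $\theta^\star$,

$$
Q_\vartheta(s,a)=R(s,a)+\gamma p_\vartheta(s+a)^2+c_\vartheta,\qquad
p_\vartheta=-\frac{1+\vartheta^4}{2\,\big(1-\gamma(1-\vartheta^2)^2\big)},
$$

where $c_\vartheta$ does not depend on $(s,a)$. Summing the variance recursion of the closed loop gives

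$$
\mathbb E_\theta[s^2]=\frac{\sigma_0^2+\gamma\sigma^2/(1-\gamma)}{1-\gamma(1-\theta^2)^2}.
$$

Here $\nabla_\theta^2\pi_\theta(s)=-2s$ is unbounded, so the printed boundedness hypothesis fails. Assumption 2 nevertheless holds. Each $G_j$ is $s^2$ times a continuous function of $(\theta,\vartheta)$, so $w$ can be taken as a multiple of $s^2$. Each $d_{\theta,i}$ is a centered Gaussian density whose variance is continuous in $\theta$ and at least $\min(\sigma_0^2,\sigma^2)$, so $d_\theta(s)$ is continuous in $\theta$. Finally, $R\le0$ gives (d).

Since $Q^\star$ is quadratic in $a$, identity (4) reads

$$
J(\theta)-J(\theta^\star)=\tfrac12\,(2\gamma p_{\theta^\star}-1)\,\big(\theta^2-(\theta^\star)^2\big)^2\;\mathbb E_\theta[s^2].
$$

The squared factor has a double zero at $\theta^\star$, so only the value of $\mathbb E_\theta[s^2]$ at $\theta^\star$ enters the Hessian:

$$
J''(\theta^\star)=4(\theta^\star)^2(2\gamma p_{\theta^\star}-1)\,\mathbb E_{\theta^\star}[s^2]=M_2(\theta^\star).
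$$

### 4.2. Failure without interior actions or domination

In both examples, $\gamma<1$ and $\rho(s^+|s,a)=\rho_0(s^+)$, so that $Q_\theta(s,a)=R(s,a)+\gamma J(\theta)$. The optimal action is $0$ and is realized by $\theta^\star=0$. Both $\nabla_\theta^2\pi_\theta$ and $\nabla_aQ_\theta$ are bounded, so the printed hypotheses of Brandner et al. (2025, Theorem 1) hold.

*Optimal action on the boundary.* Let $\rho_0$ be uniform on $\mathcal S=[0,1]$, and let $\mathcal A=[0,\infty)$, $R(s,a)=-a$ and $\pi_\theta(s)=\theta^2$. Then $J(\theta)=-\theta^2/(1-\gamma)$, and for all $\theta$

$$
M_2(\theta)=0,\qquad M_1(\theta)=J''(\theta)=-\frac2{1-\gamma}.
$$

*No dominating function.* Let $\rho_0(s)=2s^{-3}$ on $\mathcal S=[1,\infty)$, and let $\mathcal A=\mathbb R$, $R(s,a)=-a^4e^{-a^2}$ and $\pi_\theta(s)=\theta s$. Then

$$
J(\theta)=-\frac1{1-\gamma}\int_1^\infty2\theta^4s\,e^{-\theta^2s^2}\,\mathrm ds=-\frac{\theta^2e^{-\theta^2}}{1-\gamma}.
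$$

Hence $J''(0)=-2/(1-\gamma)$, whereas $M_2(0)=0$ because $\partial_a^2R(s,0)=0$. The densities, the reward and their first two action derivatives are bounded and continuous, and $J''$ is Lipschitz continuous and nonzero near $0$. The example thus also meets the stated hypotheses of Kordabad et al. (2022). Of Assumption 2, only (c) fails.

## 5. Conclusion and future work

Exactness of the Gauss-Newton matrix at the optimal policy follows from a Taylor expansion inside the performance difference identity. The argument yields all conclusions of the theorem of Brandner et al. (2025), and with them superlinear convergence, without a formula for the gradient or Hessian of $J$ away from the optimum.

The first counterexample shows that active input constraints need separate treatment. Since they are common in MPC, it would be useful to determine when the Gauss-Newton matrix remains exact for saturating policies. Identity (4) needs neither smoothness nor interior actions and is a natural starting point.
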